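# A short proof of the ε-optimality theorem for robust fractional optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the ε-optimality theorem of Lee and Lee for robust fractional optimization problems. The hypotheses are theirs: a nonnegative convex numerator, a positive concave denominator, convex constraints, and a closed convex characteristic cone. The proof applies one elementary lemma on affine functions twice, and the lemma is proved by maximizing a quadratic. No Farkas lemma, conjugate calculus or ε-subdifferential sum rule is assumed. Under the same hypotheses we obtain their duality theorems, with the error in strong duality reduced from 2ε to ε. Two examples show that two of their companion statements need amendment.

**MSC:** Primary 90C25; 90C32; secondary 90C46

**Keywords:** robust optimization; fractional programming; approximate solution; affine minorant; duality

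## 1 Introduction

In robust fractional optimization one minimizes the worst value of an uncertain ratio over the points that are feasible for every realization of the data.

Optimality conditions for approximate solutions of convex programs were given by Strodiot, Nguyen and Heukemes [1]. Jeyakumar and Li [2, 3] developed duality for robust convex and fractional programs. Lee and Lee characterized ε-solutions of robust convex programs in [4] and of robust fractional programs in [5]. Later work includes a formula for the ε-normal set of a robust feasible set [6] and approximate optimality conditions for semi-infinite multiobjective fractional programs [7].

The proof of the main theorem of [5], its Theorem 3.2, passes through a robust Farkas lemma and uses four results of convex calculus. These describe the conjugate of a supremum, the conjugate of a sum, the epigraph of a conjugate in terms of ε-subdifferentials, and the ε-subdifferential of a sum. The Farkas lemma for infinite convex systems [8] offers another route, but its recent treatment by Dinh, Goberna and Volle [9, Section 4] also starts from the first two of these results. Our aim is to prove the full theorem without any of them.

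Consider the problem

$$
\text{(RFP)}\qquad \min\ \max_{(u,v)\in\mathcal U\times\mathcal V}\frac{f(x,u)}{g(x,v)}\qquad \text{s.t.}\quad h_i(x,w_i)\le 0\ \ \forall w_i\in\mathcal W_i,\ i=1,\dots,m,\quad x\in C.
$$

We make the following assumptions throughout, as in the setting of [5].

- The set $C\subset\mathbb R^n$ is a closed convex cone, and $\mathcal U,\mathcal V\subset\mathbb R^p$ and $\mathcal W_i\subset\mathbb R^q$ are nonempty.
- The functions $f,g:\mathbb R^n\times\mathbb R^p\to\mathbb R$ and $h_i:\mathbb R^n\times\mathbb R^q\to\mathbb R$ are such that $f(\cdot,u)$ and $h_i(\cdot,w_i)$ are convex and $g(\cdot,v)$ is concave.
- We have $f\ge0$ on $C\times\mathcal U$ and $g>0$ on $C\times\mathcal V$.
- The extrema $F(x):=\max_{u\in\mathcal U}f(x,u)$ and $G(x):=\min_{v\in\mathcal V}g(x,v)$ exist for every $x\in\mathbb R^n$.

The uncertainty sets need not be compact or convex, except in Theorem 3.2 below.

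Thus $F$ is convex, $G$ is concave, and the objective of (RFP) equals $F/G$ on $C$. Let $A$ be the feasible set. For $\epsilon\ge0$, a point $\bar x\in A$ is an *ε-solution* if $F(x)/G(x)\ge F(\bar x)/G(\bar x)-\epsilon$ for all $x\in A$. Clearing the denominator, as in Dinkelbach's method [10], we see that this means

$$
F-\bar rG\ge0\ \text{ on }A,\qquad\text{where}\quad \bar r:=\frac{F(\bar x)}{G(\bar x)}-\epsilon. \tag{1}
$$

Our tool is Lemma 3.1, which selects one affine function from each of several closed convex families. Its first application produces the multipliers, and its second produces the ε-subgradients. The only theorem of convex analysis used in proving the main result is that a closed convex function is the supremum of its affine minorants.

The statement of Lemma 3.1 is a form of Fenchel's duality theorem [11, Section 31], and we claim no novelty for it. Deriving duality from the closedness of a sum of dual sets is an idea found in Attouch and Brezis [12] and in Burachik and Jeyakumar [13]. The quadratic term in its proof is the regularization of Moreau [14]; compare McShane's penalty proof of the multiplier rule [15]. The contribution here is to reduce the whole theorem to this one argument.

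Section 3 proves the main theorem and its variant for a single scenario $(\bar u,\bar v)$. Section 4 derives the duality theorems and gives the two examples.

## 2 Preliminaries

We first fix notation. For a convex function $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, a point $y$ with $\varphi(y)<+\infty$, and $e\ge0$, let

$$
\partial_e\varphi(y):=\{\xi\in\mathbb R^n\mid \varphi(x)\ge\varphi(y)+\langle\xi,x-y\rangle-e\ \ \forall x\in\mathbb R^n\}.
$$

The indicator function $\delta_D$ of a set $D$ is $0$ on $D$ and $+\infty$ elsewhere. For $y\in C$ we put $N_C^e(y):=\partial_e\delta_C(y)$. We write $C^*:=\{\xi\mid\langle\xi,x\rangle\le0\ \forall x\in C\}$ and $\varphi^*(\xi):=\sup_x\{\langle\xi,x\rangle-\varphi(x)\}$.

We identify $(\xi,\alpha)\in\mathbb R^{n}\times\mathbb R$ with the affine function $a(x)=\langle\xi,x\rangle-\alpha$, whose gradient is $\nabla a=\xi$. By the definition of $\varphi^*$, the epigraph $\operatorname{epi}\varphi^*$ is then the set

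$$
M(\varphi):=\{a\text{ affine}\mid a\le\varphi\},
$$

which is closed and convex. In particular $C^*\times\mathbb R_+=M(\delta_C)$. For a set $S$ of affine functions, $\sup S$ denotes the pointwise supremum.

**Proposition 2.1** [11, Theorem 12.1] *If $\varphi$ is a proper lower semicontinuous convex function on $\mathbb R^n$, then $\sup M(\varphi)=\varphi$. This applies to every real-valued convex function and to $\delta_C$.*

The characteristic cone of [5] is

$$
K:=\bigcup_{w_i\in\mathcal W_i,\ \lambda_i\ge0}\operatorname{epi}\Big(\sum_{i=1}^m\lambda_ih_i(\cdot,w_i)\Big)^*+C^*\times\mathbb R_+
=\bigcup_{w_i\in\mathcal W_i,\ \lambda_i\ge0}M\Big(\sum_{i=1}^m\lambda_ih_i(\cdot,w_i)\Big)+M(\delta_C).
$$

By Proposition 2.1,

$$
\sup K=\sup_{w_i\in\mathcal W_i,\ \lambda_i\ge0}\ \sum_{i=1}^m\lambda_ih_i(\cdot,w_i)+\delta_C=\delta_A. \tag{2}
$$

## 3 ε-Optimality theorems

We begin with the lemma on which the paper rests.

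**Lemma 3.1** *Let $S_0,\dots,S_k$ be nonempty closed convex sets of affine functions on $\mathbb R^n$, and let $\varphi_j:=\sup S_j$. Suppose that $\varphi_0$ is finite at some point, that $\varphi_1,\dots,\varphi_k$ are finite everywhere, and that $\sum_{j=0}^k\varphi_j\ge0$ on $\mathbb R^n$. Then there are $a_j\in S_j$ such that $\sum_{j=0}^ka_j$ is a nonnegative constant.*

*Proof* After a translation, $\beta:=\sum_j\varphi_j(0)$ is finite. The set $T:=S_0+\dots+S_k$ is convex, $\sup T=\sum_j\varphi_j$, and $a(0)\le\beta$ for all $a\in T$.

The set $T$ is also closed. Suppose that $a_j^\nu\in S_j$ and that $\sum_ja_j^\nu$ converges as $\nu\to\infty$. The numbers $a_j^\nu(0)$ are bounded above and have bounded sum, so they are bounded. For $j\ge1$, the inequality $\langle\nabla a_j^\nu,d\rangle\le\varphi_j(d)-a_j^\nu(0)$, with $d$ running over the coordinate vectors and their negatives, bounds $\nabla a_j^\nu$. Hence $a_1^\nu,\dots,a_k^\nu$ are bounded, and so is $a_0^\nu$. Along a subsequence each $a_j^\nu$ converges in $S_j$, so the limit of the sums lies in $T$.

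For $t>0$, let $b_t$ maximize

$$
a\longmapsto a(0)-\frac t2\|\nabla a\|^2
$$

over $T$. A maximizer exists because the superlevel sets in $T$ are compact. Put $x_t:=-t\nabla b_t$. For $a\in T$, the derivative of this quadratic at $b_t$ in the direction $a-b_t$ is $(a-b_t)(x_t)$, and it must be nonpositive. Therefore

$$
0\le(\sup T)(x_t)=b_t(x_t)=b_t(0)-t\|\nabla b_t\|^2 .
$$

So $0\le b_t(0)\le\beta$ and $\|\nabla b_t\|^2\le\beta/t$. Any cluster point of $b_t$ as $t\to\infty$ is a nonnegative constant belonging to $T$. □

The next lemma rewrites affine minorants as ε-subgradients, by the familiar correspondence (see [16]).

**Lemma 3.2** *Let $\varphi_1,\dots,\varphi_k:\mathbb R^n\to\mathbb R$ be convex, let $L:=\sum_{j=1}^k\varphi_j$, and let $y\in C$. Then $L\ge0$ on $C$ if and only if there are $e_0,\dots,e_k\ge0$ with*

$$
0\in\sum_{j=1}^k\partial_{e_j}\varphi_j(y)+N_C^{e_0}(y)\qquad\text{and}\qquad\sum_{j=0}^ke_j=L(y).
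$$

*For the "if" part, $\sum_je_j\le L(y)$ suffices.*

*Proof* (⇒) Put $\varphi_0:=\delta_C$. Lemma 3.1 with $S_j=M(\varphi_j)$ gives affine functions $a_j\le\varphi_j$ whose sum is a nonnegative constant. Subtracting that constant from $a_0$, we may assume that $\sum_ja_j=0$. Let $e_j:=\varphi_j(y)-a_j(y)\ge0$. The inequality $a_j\le\varphi_j$ says exactly that $\nabla a_j\in\partial_{e_j}\varphi_j(y)$. The gradients add up to $0$, and the $e_j$ add up to $L(y)$.

(⇐) Adding the $k+1$ subgradient inequalities gives $L(x)\ge L(y)-\sum_je_j\ge0$ for $x\in C$. □

We can now prove the main theorem, which is Theorem 3.2 of [5].

**Theorem 3.1** (ε-Optimality theorem) *Let $\bar x\in A$, $\epsilon\ge0$ and $\bar r=F(\bar x)/G(\bar x)-\epsilon$. If $\bar r<0$, then $\bar x$ is an ε-solution of (RFP). If $\bar r\ge0$ and $K$ is closed and convex, then the following are equivalent:*

(i) *$\bar x$ is an ε-solution of (RFP);*

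(ii) *there are $\bar w_i\in\mathcal W_i$ and $\bar\lambda_i\ge0$, $i=1,\dots,m$, and $\epsilon_0^1,\epsilon_0^2,\epsilon_1,\dots,\epsilon_{m+1}\ge0$ such that*

$$
0\in\partial_{\epsilon_0^1}F(\bar x)+\partial_{\epsilon_0^2}(-\bar rG)(\bar x)+\sum_{i=1}^m\partial_{\epsilon_i}\big(\bar\lambda_ih_i(\cdot,\bar w_i)\big)(\bar x)+N_C^{\epsilon_{m+1}}(\bar x), \tag{3}
$$

$$
F(\bar x)-\bar rG(\bar x)=\epsilon G(\bar x), \tag{4}
$$

$$
\epsilon_0^1+\epsilon_0^2+\sum_{i=1}^{m+1}\epsilon_i-\epsilon G(\bar x)=\sum_{i=1}^m\bar\lambda_ih_i(\bar x,\bar w_i). \tag{5}
$$

*Proof* If $\bar r<0$, then (1) holds because $F\ge0$ and $G>0$ on $A$.

Let $\bar r\ge0$, so that $-\bar rG$ is convex. Equation (4) holds by the definition of $\bar r$. Hence, by Lemma 3.2 with $y=\bar x$, statement (ii) is equivalent to the existence of $\bar w_i\in\mathcal W_i$ and $\bar\lambda_i\ge0$ with

$$
F-\bar rG+\sum_{i=1}^m\bar\lambda_ih_i(\cdot,\bar w_i)\ge0\quad\text{on }C. \tag{6}
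$$

[(ii) ⇒ (i)] On $A$ the sum in (6) is nonpositive, so (6) implies (1).

[(i) ⇒ (ii)] By (1) and (2), Lemma 3.1 applies to $S_0=K$ and $S_1=M(F-\bar rG)$. It gives $a_0\in K$ with $F-\bar rG+a_0\ge0$. By the definition of $K$, there are $\bar w_i\in\mathcal W_i$ and $\bar\lambda_i\ge0$ with $a_0\le\sum_i\bar\lambda_ih_i(\cdot,\bar w_i)$ on $C$. This proves (6). □

A different choice of $S_1$ replaces $F$ and $G$ by a single scenario. The equivalence of (i) and (ii) below is Theorem 3.1 of [5].

**Theorem 3.2** *Let $\bar x$, $\epsilon$ and $\bar r$ be as in Theorem 3.1, and let $K$ be closed and convex. Suppose also that $\mathcal U$ and $\mathcal V$ are compact and convex, and that $f(x,\cdot)$ is concave and $g(x,\cdot)$ is convex on $\mathbb R^p$ for every $x$. Then the following are equivalent:*

(i) *$\bar x$ is an ε-solution of (RFP);*

(ii) *there are $\bar u\in\mathcal U$, $\bar v\in\mathcal V$, $\bar w_i\in\mathcal W_i$ and $\bar\lambda_i\ge0$ such that*

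$$
L:=f(\cdot,\bar u)-\bar rg(\cdot,\bar v)+\sum_{i=1}^m\bar\lambda_ih_i(\cdot,\bar w_i)\ge0\quad\text{on }C.
$$

*If $\bar r\ge0$, they are also equivalent to:*

(iii) *there are $\bar u\in\mathcal U$, $\bar v\in\mathcal V$, $\bar w_i\in\mathcal W_i$, $\bar\lambda_i\ge0$ and $\epsilon_0^1,\epsilon_0^2,\epsilon_1,\dots,\epsilon_{m+1}\ge0$ such that, with $L$ given by the formula in (ii),*

$$
0\in\partial_{\epsilon_0^1}\big(f(\cdot,\bar u)\big)(\bar x)+\partial_{\epsilon_0^2}\big(-\bar rg(\cdot,\bar v)\big)(\bar x)+\sum_{i=1}^m\partial_{\epsilon_i}\big(\bar\lambda_ih_i(\cdot,\bar w_i)\big)(\bar x)+N_C^{\epsilon_{m+1}}(\bar x), \tag{7}
$$

$$
\epsilon_0^1+\epsilon_0^2+\sum_{i=1}^{m+1}\epsilon_i=L(\bar x). \tag{8}
$$

*Proof* If $\bar r<0$, then (i) holds, and (ii) holds with $\bar\lambda=0$.

Let $\bar r\ge0$. Lemma 3.2 shows that (ii) and (iii) are equivalent. Since $F-\bar rG\ge L$ on $A$, (ii) implies (i).

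Assume (i), and let

$$
S_1:=\bigcup_{(u,v)\in\mathcal U\times\mathcal V}M\big(f(\cdot,u)-\bar rg(\cdot,v)\big).
$$

Then $\sup S_1=F-\bar rG$. As in [5, Lemma 3.1], $S_1$ is closed and convex. Indeed, $f(x,u)-\bar rg(x,v)$ is concave, and hence continuous, in $(u,v)$. So the triples $(a,u,v)$ with $(u,v)\in\mathcal U\times\mathcal V$ and $a\le f(\cdot,u)-\bar rg(\cdot,v)$ form a closed convex set, and $S_1$ is its projection along the compact set $\mathcal U\times\mathcal V$.

Lemma 3.1 with $S_0=K$ now gives $\bar u$, $\bar v$ and $a_0\in K$ with $f(\cdot,\bar u)-\bar rg(\cdot,\bar v)+a_0\ge0$. The definition of $K$ yields (ii). □

**Remark 3.1** Theorem 3.3 of [5] has, in place of (8), the identity (4) together with

$$
\epsilon_0^1+\epsilon_0^2+\sum_{i=1}^{m+1}\epsilon_i-\epsilon G(\bar x)\le\sum_{i=1}^m\bar\lambda_ih_i(\bar x,\bar w_i). \tag{9}
$$

Since $f(\bar x,\bar u)-\bar rg(\bar x,\bar v)\le\epsilon G(\bar x)$, condition (8) implies (9). This recovers the necessity part of that theorem. Its sufficiency part is false as printed (Example 4.1), and Theorem 3.2(iii) is a correct replacement. Equation (8) itself appears in the proof given in [5].

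## 4 ε-Duality theorems

The dual problem of [5] is the following, where $y\in C$, $r\ge0$, $w_i\in\mathcal W_i$, $\lambda_i\ge0$ and $\epsilon_0^1,\epsilon_0^2,\epsilon_1,\dots,\epsilon_{m+1}\ge0$:

$$
\begin{aligned}
\text{(RFD)}\qquad\max\ \ &r\\
\text{s.t.}\ \ &0\in\partial_{\epsilon_0^1}F(y)+\partial_{\epsilon_0^2}(-rG)(y)+\sum_{i=1}^m\partial_{\epsilon_i}\big(\lambda_ih_i(\cdot,w_i)\big)(y)+N_C^{\epsilon_{m+1}}(y),\\
&F(y)-rG(y)\ge\epsilon G(y),\\
&\epsilon_0^1+\epsilon_0^2+\sum_{i=1}^{m+1}\epsilon_i-\epsilon G(y)\le\sum_{i=1}^m\lambda_ih_i(y,w_i).
\end{aligned}
$$

A feasible point $(\bar y,\bar w,\bar\lambda,\bar r)$ is an *ε-solution* of (RFD) if $\bar r\ge r-\epsilon$ for every feasible $(y,w,\lambda,r)$.

**Theorem 4.1** (Weak duality theorem) *If $x\in A$ and $(y,w,\lambda,r)$ is feasible for (RFD), then $F(x)/G(x)\ge r$.*

*Proof* Let $L:=F-rG+\sum_i\lambda_ih_i(\cdot,w_i)$. The last two constraints give $\epsilon_0^1+\epsilon_0^2+\sum_i\epsilon_i\le L(y)$. By Lemma 3.2, $L\ge0$ on $C$. Hence $F(x)-rG(x)\ge L(x)\ge0$. □

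**Theorem 4.2** (ε-Strong duality theorem) *Let $K$ be closed and convex, and let $\bar x$ be an ε-solution of (RFP) with $\bar r=F(\bar x)/G(\bar x)-\epsilon\ge0$. Then there are $\bar w$ and $\bar\lambda$ such that $(\bar x,\bar w,\bar\lambda,\bar r)$ is an ε-solution of (RFD).*

*Proof* Theorem 3.1 supplies $\bar w$ and $\bar\lambda$ for which this point is feasible. For every feasible $(y,w,\lambda,r)$, Theorem 4.1 gives $\bar r=F(\bar x)/G(\bar x)-\epsilon\ge r-\epsilon$. □

**Remark 4.1** The corresponding theorems of [5] give the bound $r-\epsilon$ and a $2\epsilon$-solution. The statement of Theorem 4.2 there asks only that $K$ be closed, although its proof invokes the optimality theorem, which also requires convexity. Example 4.2 shows that convexity cannot be omitted.

We end with the two examples.

**Example 4.1** Let $n=m=1$, $C=\mathbb R_+$, $\mathcal U=[0,1]$ and $\mathcal V=\mathcal W_1=\{0\}$, and let

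$$
f(x,u)=1+ux,\qquad g\equiv1,\qquad h_1\equiv-1.
$$

Then $A=\mathbb R_+$, $F(x)/G(x)=1+x$ on $A$, and $K=(-\infty,0]\times\mathbb R_+$. All hypotheses of Theorem 3.2 hold.

Take $\epsilon=1/4$ and $\bar x=1$, so that $\bar r=7/4$. Choose $\bar u=0$, $\bar\lambda_1=0$ and $\epsilon_0^1=\epsilon_0^2=\epsilon_1=\epsilon_2=0$. Then (4), (7) and (9) hold. But $F(0)/G(0)=1<\bar r$, so $\bar x$ is not an ε-solution.

Remark 4.1 of [5] asks whether ε-weak duality holds for the dual built from these three conditions. If that dual is (RFD) with its inclusion replaced by the analogue of (7), the answer is negative. The point above is feasible for it, while $F(0)/G(0)=1<3/2=\bar r-\epsilon$.

**Example 4.2** Let $n=2$, $m=1$, $C=\mathbb R^2$, $\mathcal W_1=[0,1]$ and $\epsilon=0$. With no uncertainty in the objective, let

$$
F(x)=\|x-(1,1)\|^2,\qquad G\equiv1,\qquad h_1(x,w)=wx_1+(1-w)x_2-w(1-w).
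$$

Then $A=-\mathbb R_+^2$, and $\bar x=0$ is optimal. The cone

$$
K=\{(\lambda w,\ \lambda(1-w),\ \alpha)\mid \lambda\ge0,\ w\in[0,1],\ \alpha\ge\lambda w(1-w)\}
$$

is closed, because $\lambda$ is the sum of the first two coordinates and $w$ ranges over a compact set.

Suppose that $(0,w,\lambda,r)$ is feasible for (RFD). The last constraint forces $\epsilon_0^1=\epsilon_0^2=\epsilon_1=\epsilon_2=0$ and $\lambda w(1-w)=0$. The inclusion then reads $\lambda(w,1-w)=(2,2)$, which gives $\lambda w(1-w)=1$, a contradiction. So strong duality at $\bar x$ fails although $K$ is closed.
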